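\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\DC}{\mathrm{DC}}

\title[The mixing coefficient from one realization]{One realization determines the mixing coefficient of a spatial max-mixture, but its ranks do not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Max-mixture models describe spatial extremes by combining a max-stable process and an inverted max-stable process, in proportions $a$ and $1-a$. Existing estimators of $a$ rely on a large number $N$ of replicates. We ask whether a large number $K$ of sites in a bounded region can take their place. With unit Fr\'echet margins it can. A madogram criterion recovers $a$ from a single realization at rate $K^{-1/2}$, whenever the inverted component is the larger one somewhere in the region. The components may be Smith, Brown--Resnick, extremal-$t$ or truncated extremal Gaussian processes, of unknown family and with unknown parameters. When the inverted component is hidden, no estimator succeeds. Estimators based on ranks cannot beat $N^{-1/2}$, however many sites are observed. For an inverted Brown--Resnick component and known component laws, we show that the minimax rate is $(NK)^{-1/2}$ with known margins and $N^{-1/2}$ with ranks.
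\end{abstract}

\maketitle

\section{Introduction}

Max-stable processes are the usual models for spatial maxima. Each of them is the upper envelope of a Poisson family of random functions, called storms \citep{dehaan}, and the models used in practice differ in the shape of these storms \citep{smith,schlather,kabluchko,opitz}. At two sites, a max-stable process is either asymptotically dependent or exactly independent. To allow for intermediate behaviour, \citet{wadsworth} proposed the max-mixture
\begin{equation}\label{eq:mm}
Z(s)=\max\{aX(s),(1-a)Y(s)\},
\end{equation}
where $X$ is max-stable, $Y$ is an independent inverted max-stable process, and both have the unit Fr\'echet distribution function $F(z)=e^{-1/z}$. The margins of $Z$ are also unit Fr\'echet, so they say nothing about the mixing coefficient $a$.

Inference on $a$ has been based on pairwise likelihood \citep{wadsworth,bacro,abu17} and on least squares for the $F$-madogram \citep{ahmed}. \citet{abu18} avoid choosing a model for $X$ and $Y$ by using the $F^\lambda$-madogram of \citet{bel}. From $N$ replicates at $K$ sites they build two estimators: $\widetilde a$, which uses $F$, and $\widehat a$, which uses ranks. Under identifiability hypotheses, both are consistent as $N\to\infty$. The asymptotic theory in all of these works is in the number of replicates.

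In this paper, we ask whether more sites in the same region can replace more replicates. One might expect not, since a bounded region contains only a few storms. The answer depends on whether $F$ or the ranks are used.
\begin{itemize}
\item If $F$ is used, one realization gives $a$ at rate $K^{-1/2}$, outside an explicit event of probability at most $a$ (Theorem \ref{th:one}). The same estimator works for every combination of the four families considered by \citet{abu18}. The exceptional event cannot be removed (Theorem \ref{th:hidden}).
\item If ranks are used, the error is at least of order $N^{-1/2}$, even when the whole region is observed (Theorem \ref{th:rank}).
\item For an inverted Brown--Resnick component with a power variogram and known component laws, the two minimax rates are $(NK)^{-1/2}$ and $N^{-1/2}$, with no relation imposed between $N$ and $K$ (Theorem \ref{th:minimax}).
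\end{itemize}

The closest earlier results concern a single Brown--Resnick process on a fixed domain. \citet{robert} studies its power variations, and \citet{chenavier} study composite likelihood estimators of its variogram. In both works the places where two storms meet produce local time terms in the limit. Our criterion avoids such terms without having to locate the storms. We know of no fixed-domain result for max-mixtures. We borrow second differences from \citet{istas}, and variance stabilization from \citet{boxcox}. The increments of transformed Gaussian fields were analysed by \citet{chan}. Our result on ranks is analogous to that of \citet{zhang}, where only one combination of two Mat\'ern parameters can be estimated.

Section \ref{sec:models} describes the models. The criterion and its rate are in Section \ref{sec:mado}, and the two negative results are in Section \ref{sec:neg}. Section \ref{sec:rates} derives the minimax rates. Two lemmas are proved in the appendices.

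\section{Spatial extremes processes: models and storms}\label{sec:models}

All processes are restricted to $D=[0,1]^2$. The sites are the centres of the $K=n^2$ squares of side $1/n$ that tile $D$, where $n$ is a power of two. From now on, a \emph{square} is a closed dyadic subsquare of $D$, and $|B|$ is the area of the square $B$. Suprema and infima of processes are taken over the set $D_{\mathbb Q}$ of rational points of $D$.

\subsection{Max-stable processes}

A simple max-stable process can be written
\[
W(s)=\max_{k\ge1}Q_k(s)/P_k ,
\]
where $(P_k)$ is a unit rate Poisson process on $(0,\infty)$ and the $Q_k$ are independent copies of a nonnegative process $Q$ with unit mean. The functions $Q_k/P_k$ are the \emph{storms}. We always assume that the extremal coefficient $\theta_W(D)=\E\sup Q$ is finite. The number of storms whose supremum exceeds $z$ is then Poisson with mean $\theta_W(D)/z$. Multiplying $W$ by a constant multiplies the intensity of its storms by that constant.

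Let $G$ be a centred continuous Gaussian field with stationary increments, and put $\Gamma(h)=\mathrm{Var}\{G(s+h)-G(s)\}$. We call $G$ \emph{regular} if $\Gamma$ is $C^4$ away from the origin and, for some $c>0$ and $\alpha\in(0,2)$,
\begin{equation}\label{eq:regular}
\Gamma(h)\sim c\|h\|^\alpha,\qquad \partial_1^4\Gamma(h)=O(\|h\|^{\alpha-4})\qquad (h\to0).
\end{equation}
This covers the power variograms $c\|h\|^\alpha$ and the correlation functions $\exp(-c\|h\|^\alpha)$. We call $W$ \emph{standard} if it belongs to one of the following families, where $c$ is a normalizing constant.
\begin{itemize}
\item Smith: $Q(s)=\varphi(s-R)/g(R)$, where $\varphi$ is a Gaussian density and $R$ has a positive density $g$ on $\R^2$. Put $\xi_W=0$.
\item Brown--Resnick: $Q=\exp(G-\frac12\mathrm{Var}\,G)$ with $G$ regular. Put $\xi_W=0$. The law of $W$ depends only on $\Gamma$ \citep{kabluchko}, so we take $G$ to vanish at a point outside $D$.
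\item Extremal-$t$: $Q=c\max(G,0)^v$, with $v>0$ and $G$ regular and stationary. Put $\xi_W=1/v$.
\item Truncated extremal Gaussian (TEG): $Q(s)=c\max\{G(s),0\}\mathbf 1_{\{\|s-R\|\le r\}}$, with $G$ regular and stationary, and $R$ independent and uniform on the $r$-neighbourhood of $D$. Put $\xi_W=1$.
\end{itemize}
The \emph{profile} of the $k$th storm is $\log Q_k$ in the first two families and $G_k$ in the last two. Let $J_\xi(z)=(z^\xi-1)/\xi$, with $J_0=\log$. Where a storm is positive, its image under $J_{\xi_W}$ is an affine function of its profile, with nonzero slope.

\subsection{Max-mixture processes}

The map $\omega(z)=-1/\log(1-e^{-1/z})$ is a decreasing involution of $(0,\infty)$. An inverted max-stable process is $Y=\omega(Y')$ with $Y'$ simple max-stable. We write $\theta_Y(D)$ and $\xi_Y$ for the quantities attached to $Y'$, and call $Y$ standard when $Y'$ is. For $0\le a<1$, equation \eqref{eq:mm} reads
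\begin{equation}\label{eq:kb}
Z=b\max(\kappa X,Y),\qquad b=1-a,\quad \kappa=a/(1-a).
\end{equation}
It will be useful to let $\kappa\ge0$ and $b>0$ vary freely. We write $\PP_{\kappa,b}$ for this larger model, and $\PP_a$ when $\kappa$ and $b$ are tied to $a$.

The inverted component is \emph{visible} on the event
\[
\V=\{Y(s)>\kappa X(s)\text{ for some }s\in D_{\mathbb Q}\}.
\]
A single site shows that $\PP_{\kappa,b}(\V)\ge1/(1+\kappa)$, so $\PP_a(\V^c)\le a$.

A square is \emph{$Y$-pure} if, throughout the square, $Y>\kappa X$ and $Y'$ coincides with one positive storm. It is \emph{$X$-pure} if $\kappa X>Y$ and $X$ coincides with one positive storm. The cells occupied by individual storms are studied by \citet{dombry}. We need only the following fact.

\begin{lemma}\label{lem:pure}
Let $X$ and $Y$ be standard. Almost surely, every square contains a pure square, and a $Y$-pure square exists if and only if $\V$ occurs.
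\end{lemma}

\begin{proof}
Fix $s\in D_{\mathbb Q}$. Almost surely, $\kappa X(s)\ne Y(s)$, every storm is continuous at $s$, and each of $X(s)$ and $Y'(s)$ is positive and attained by exactly one storm. Only finitely many storms exceed a given positive level on $D$. Hence all small enough squares containing $s$ are pure, and their type is given by the sign of $Y(s)-\kappa X(s)$. This holds simultaneously for all $s\in D_{\mathbb Q}$.
\end{proof}

\section{Local $F^\lambda$-madograms for a single realization}\label{sec:mado}

In this section $X$ and $Y$ are standard. For $\vartheta=(\lambda,\xi)\in(0,\infty)\times\R$, define
\[
L_\vartheta(z)=J_\xi\{\omega(z/\lambda)\}=J_\xi\left(\frac{-1}{\log\{1-F^\lambda(z)\}}\right),
\]
and put $\vartheta_0=(b,\xi_Y)$. On a $Y$-pure square, $L_{\vartheta_0}(Z)$ is an affine function of a profile, so its small increments have the same average size everywhere. For other values of $\vartheta$, their size varies with the level of $Z$. This is the content of the next lemma, proved in Appendix A. It allows the exponent $\lambda$, usually a tuning parameter, to serve as an estimator of $1-a$.

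\begin{lemma}\label{lem:link}
On any nondegenerate subinterval of $(0,\infty)$:
\begin{enumerate}
\item[(a)] $L_\vartheta$ is an affine function of $L_{\vartheta_0}$ only if $\vartheta=\vartheta_0$;
\item[(b)] $L_\vartheta$ is not an affine function of $J_\zeta$ for any $\zeta\ge0$;
\item[(c)] the derivative of $L_\vartheta$ at $\vartheta_0$ in a nonzero direction is not an affine function of $L_{\vartheta_0}$.
\end{enumerate}
\end{lemma}

Let $h_n=(1/n,0)$ and $\Delta g(s)=g(s+h_n)-2g(s)+g(s-h_n)$. A square $B$ is \emph{admissible} if its side is at least $4/n$. The set $B_n$ of sites $s$ with $s\pm h_n\in B$ then has at least $n^2|B|/2$ elements. The local second-order madogram of a function $g$ is
\[
\nu_n(g,B)=\frac1{\#B_n}\sum_{s\in B_n}|\Delta g(s)| .
\]

\begin{lemma}\label{lem:gauss}
Let $f$ be a profile. There are constants $\mu_n>0$ and $C$ such that, for large $n$ and all admissible $B$,
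\[
\E\left|\frac{\nu_n(f,B)}{\mu_n}-1\right|\le\frac{C}{n|B|^{1/2}} .
\]
Except in the Smith family, we also have $\E\{f(s+h_n)-f(s)\}^2=o(\mu_n)$, uniformly in $s$.
\end{lemma}

\begin{proof}
In the Smith family, $\Delta f$ is a deterministic nonzero constant. Otherwise $f$ is the sum of a regular field $G$ and a deterministic $C^2$ function. We have
\[
\sigma_n^2:=\mathrm{Var}\,\Delta G(s)=4\Gamma(h_n)-\Gamma(2h_n)\sim c(4-2^\alpha)n^{-\alpha},
\]
and we take $\mu_n=\sigma_n\sqrt{2/\pi}=\E\,\nu_n(G,B)$. The covariance of $\Delta G(s)$ and $\Delta G(t)$ is $-1/2$ times a fourth difference of $\Gamma$ at $s-t$. By \eqref{eq:regular}, their correlation is $O\{(1+n\|s-t\|)^{\alpha-4}\}$. The sum of this bound over the sites $t$ is bounded, because $4-\alpha>2$.

For two standard Gaussian variables with correlation $r$, the Hermite expansion shows that the covariance of their absolute values is at most $|r|$. Thus $\mathrm{Var}\,\nu_n(G,B)\le C\sigma_n^2/\#B_n$. The deterministic part of $f$ changes $\nu_n$ by $O(n^{-2})=O(\mu_n/n)$. The last claim holds because $n^{-\alpha}=o(n^{-\alpha/2})$.
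\end{proof}

We compare madograms with the metric $\rho(x,y)=\min(1,|\log x-\log y|)$ on $[0,\infty)$, where $\rho(0,0)=0$. For $p,q>0$ it satisfies
\begin{equation}\label{eq:rho}
\rho(x,1)\le2|x-1|,\qquad |x-y|\le\max(x,y)\rho(x,y),\qquad \rho(x/p,y/q)\le\rho(x,y)+\rho(p,q).
\end{equation}
With $A$ and $B$ ranging over admissible squares, our decision criterion is
\begin{equation}\label{eq:DC}
\DC_n(\lambda)=\min_{\xi\ge0,\ A}\Big[\,n\sum_{B\subset A}|B|^2\rho\big\{\nu_n(L_{\lambda,\xi}(Z),B),\nu_n(L_{\lambda,\xi}(Z),A)\big\}+|\log\lambda|+\xi+\frac1{|A|}\Big].
\end{equation}
It looks for a square $A$, not too small, on which the local madogram is constant. The expression in brackets is lower semicontinuous and coercive in $(\log\lambda,\xi)$. So $\DC_n$ has a smallest minimizer $\check\lambda_n$, and we set
\[
\check a_n=1-\check\lambda_n .
\]
Let $S_n(M)=\{\lambda:\DC_n(\lambda)\le M\}$. A supremum over the empty set is taken to be zero.

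\begin{prop}\label{prop:DC}
Under $\PP_{\kappa,b}$, as $n\to\infty$:
\begin{enumerate}
\item[(i)] $\DC_n(b)\mathbf 1_\V=O_P(1)$;
\item[(ii)] for every $M$, $\sup_{\lambda\in S_n(M)}|\lambda-b|=O_P(1/n)$ and $\PP_{\kappa,b}\{S_n(M)\ne\emptyset,\ \V^c\}\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
If each of countably many sequences is $O_P(1)$, or $o_P(1)$, then so is the sequence selected by a random index that does not depend on $n$. We may therefore apply Lemma \ref{lem:gauss} to randomly selected storms and squares. Constants in the proof of (ii) may be random, but do not depend on $n$ or $\vartheta$.

(i) For a fixed profile $f$ and square $A$, Lemma \ref{lem:gauss} and \eqref{eq:rho} give
\[
\E\sum_{B\subset A}|B|^2\rho\{\nu_n(f,B),\nu_n(f,A)\}\le\frac{4C}n\sum_B|B|^{3/2}\le\frac{8C}n .
\]
On $\V$, take a $Y$-pure square $A$ and $\xi=\xi_Y$ in \eqref{eq:DC}. On $A$, the field $L_{\vartheta_0}(Z)$ is an affine function of a profile, and the slope cancels in $\rho$. This proves (i).

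(ii) Suppose that the bracket in \eqref{eq:DC} is at most $M$. Then $A$ belongs to a fixed finite family, and $\vartheta$ belongs to a fixed compact rectangle $\Theta$, which we take to contain $\vartheta_0$ in its interior. We may treat each $A$ separately. By Lemma \ref{lem:pure}, $A$ contains a pure square $A_0$. Put $\delta(\vartheta)=\|\vartheta-\vartheta_0\|$ if $A_0$ is $Y$-pure, and $\delta(\vartheta)=1$ if it is $X$-pure. We shall show that
\begin{equation}\label{eq:goal}
\sup\{\delta(\vartheta):\text{the bracket at }(\vartheta,A)\text{ is at most }M\}=O_P(1/n).
\end{equation}
In the $X$-pure case, this means that the set is empty with probability tending to one. Since $A_0$ is $X$-pure on $\V^c$, both claims follow from \eqref{eq:goal}.

On $A_0$ we have $Z=\Psi(f)$, where $f$ is a profile. Almost surely $I=f(A_0)$ is a nondegenerate compact interval, and $\Psi$ is smooth and strictly monotone near $I$. Put $\phi_\vartheta=L_\vartheta\circ\Psi$. For $\phi\in C^3(I)$, define a continuous function on $A_0$ by
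\[
\mathcal D\phi=\begin{cases}\phi'(f)+\phi''(f)(\partial_1f)^2/\partial_1^2f&\text{in the Smith family},\\ \phi'(f)&\text{otherwise}.\end{cases}
\]
For a square $B\subset A_0$, set
\[
q_{n,B}(\phi)=\frac{\nu_n(\phi(f),B)}{\nu_n(f,B)},\qquad q_B(\phi)=\frac1{|B|}\int_B|\mathcal D\phi| .
\]

\textbf{Step 1.} We show that, for each $B$ and uniformly in $\phi$,
\begin{equation}\label{eq:chain}
|q_{n,B}(\phi)-q_B(\phi)|\le o_P(1)\big(\sup_I|\phi''|+\sup_I|\phi'''|\big).
\end{equation}
In the Smith family, $\Delta\{\phi(f)\}(s)/\Delta f(s)$ is a weighted average of $\mathcal D\phi$ over $[s-h_n,s+h_n]$. The Lipschitz constant of $\mathcal D\phi$ is at most a constant times the last factor in \eqref{eq:chain}, and the claim follows.

In the other families, Taylor's formula gives
\[
\big|\Delta\{\phi(f)\}(s)-\phi'(f(s))\Delta f(s)\big|\le\tfrac12\sup_I|\phi''|\sum_\pm\{f(s\pm h_n)-f(s)\}^2 .
\]
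By Lemma \ref{lem:gauss}, $q_{n,B}(\phi)$ differs from $\int|\phi'(f)|\,d\pi_n$ by at most $o_P(1)\sup_I|\phi''|$. Here $\pi_n$ is the probability on $B_n$ with weights proportional to $|\Delta f(s)|$. Let $\pi$ be the uniform law on $B$, and split $B$ into equal squares $B'$. The same lemma gives $\pi_n(B')\ge\pi(B')-o_P(1)$ for each $B'$, and hence $\pi_n(B')\to\pi(B')$ in probability. Moreover,
\[
\Big|\int|\phi'(f)|\,d(\pi_n-\pi)\Big|\le\sup_I|\phi''|\Big(2\max_{B'}\operatorname{osc}_{B'}f+\operatorname{osc}_Bf\sum_{B'}|\pi_n(B')-\pi(B')|\Big).
\]
Refining the splitting proves \eqref{eq:chain}.

In the $Y$-pure case $\phi_{\vartheta_0}$ is affine. In both cases, therefore, \eqref{eq:chain} yields
\begin{equation}\label{eq:chain2}
|q_{n,B}(\phi_\vartheta)-q_B(\phi_\vartheta)|\le o_P(1)\,\delta(\vartheta)\quad\text{uniformly on }\Theta .
\end{equation}

\textbf{Step 2.} Put $d_B(\vartheta)=q_B(\phi_\vartheta)-q_{A_0}(\phi_\vartheta)$. We find $c>0$ and a finite family $\mathcal B$ of subsquares of $A_0$ such that
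\begin{equation}\label{eq:sep}
\max_{B\in\mathcal B}|d_B(\vartheta)|\ge c\,\delta(\vartheta),\qquad\vartheta\in\Theta .
\end{equation}
Observe first that $\mathcal D\phi$ is constant only if $\phi$ is affine. This is clear outside the Smith family. In that family, the level curves of $f$ are ellipses, and $(\partial_1f)^2$ is constant on no arc of an ellipse. So $\phi''$ must vanish on a dense subset of $I$.

If $d_B(\vartheta)=0$ for all $B$, then $|\mathcal D\phi_\vartheta|$ is constant. By continuity so is $\mathcal D\phi_\vartheta$, and $\phi_\vartheta$ is affine. By Lemma \ref{lem:link}(a) and (b), this forces $\delta(\vartheta)=0$. The $d_B$ are continuous, so compactness gives \eqref{eq:sep} in the $X$-pure case. In the $Y$-pure case it gives \eqref{eq:sep} outside any open neighbourhood of $\vartheta_0$.

In the latter case, $\mathcal D\phi_\vartheta$ has constant sign for $\vartheta$ near $\vartheta_0$, so the $d_B$ are smooth there. Suppose that a vector $u$ is orthogonal to all the gradients $\nabla d_B(\vartheta_0)$. Then $\mathcal D(\partial_u\phi_{\vartheta_0})$ has the same mean on all subsquares, so $\partial_u\phi_{\vartheta_0}$ is affine. Lemma \ref{lem:link}(c) gives $u=0$. Two of the gradients are thus linearly independent, and the corresponding squares give \eqref{eq:sep} near $\vartheta_0$.

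\textbf{Step 3.} Suppose that the bracket at $(\vartheta,A)$ is at most $M$, and that $n$ is large enough for the squares of $\mathcal B$ to be admissible. For $B\in\mathcal B$, the triangle inequality gives
\[
\rho\{\nu_n(L_\vartheta(Z),B),\nu_n(L_\vartheta(Z),A_0)\}\le(|B|^{-2}+|A_0|^{-2})M/n .
\]
Also $\rho\{\nu_n(f,B),\nu_n(f,A_0)\}=O_P(1/n)$ by Lemma \ref{lem:gauss}. By \eqref{eq:chain2}, $q_{n,B}(\phi_\vartheta)$ and $q_{n,A_0}(\phi_\vartheta)$ are $O_P(1)$, uniformly on $\Theta$. It follows from \eqref{eq:rho} that their difference is $O_P(1/n)$, uniformly over the $\vartheta$ considered. With \eqref{eq:chain2} and \eqref{eq:sep} we obtain $\{c-o_P(1)\}\delta(\vartheta)\le O_P(1/n)$, which is \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{th:one}
Let $X$ and $Y$ be standard and $0\le a<1$. Suppose that one realization of \eqref{eq:mm} is observed at the $K=n^2$ sites. Then
\[
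\sqrt K\,(\check a_n-a)\mathbf 1_\V=O_P(1).
\]
The minimum of $\DC_n$ is bounded in probability on $\V$, and tends to infinity in probability on $\V^c$.
\end{theorem}

\begin{proof}
We have $\DC_n(\check\lambda_n)\le\DC_n(b)$. By Proposition \ref{prop:DC}(i), the event $\V\cap\{\check\lambda_n\notin S_n(M)\}$ has small probability when $M$ and $n$ are large. Part (ii) then gives the rate, and also the divergence on $\V^c$.
\end{proof}

\begin{remark}
The estimator uses neither the families of $X$ and $Y$ nor their parameters, and it does not require any large value of $Z$ to be observed. With a fixed number $N$ of replicates, keep the replicate for which $\min\DC_n$ is smallest. The same proof gives the rate $K^{-1/2}$ outside an event of probability $\PP_a(\V^c)^N\le a^N$.
\end{remark}

\section{Hidden component and unknown margins}\label{sec:neg}

In this section $X$ and $Y$ need not be standard, and estimators may use $Z$ on the whole of $D_{\mathbb Q}$.

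\subsection{The inverted component is hidden}

For standard components and $a>0$, the event $\V^c$ has positive probability. Indeed, finitely many large storms can cover $D$, so $\inf X$ and $\inf Y'$ exceed any given level with positive probability. The next theorem shows that every estimator fails on $\V^c$.

\begin{theorem}\label{th:hidden}
With the supremum taken over all estimators $T$ based on one realization,
\[
\lim_{\varepsilon\to0}\ \sup_T\int_0^1\PP_a(|T-a|\le\varepsilon,\ \V^c)\,da=0 .
\]
\end{theorem}

\begin{proof}
Let $\mathsf Q$ be the law of $X$. For $\eta>0$, the process $\max(aX,\eta)$ is a function of those storms of $aX$ whose supremum exceeds $\eta$. They form a Poisson process whose intensity is $a$ times a fixed finite measure. Hence the laws of $\max(aX,\eta)$, $a>0$, are mutually equivalent. Letting $\eta\to0$, we see that the law of $aX$, restricted to functions with positive infimum, is absolutely continuous with respect to $\mathsf Q$.

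On $\V^c$ we have $Z=aX\ge b\inf Y$, and $\inf Y=\omega(\sup Y')>0$. The finite measure $da\,\PP_a(Z\in dz,\V^c)$ is therefore absolutely continuous with respect to $da\otimes\mathsf Q$. For every $T$, the set $\{(a,z):|T(z)-a|\le\varepsilon\}$ has mass at most $2\varepsilon$ under $da\otimes\mathsf Q$. The result follows.
\end{proof}

\subsection{The margins are unknown}

We use the Hellinger distance, defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It bounds the total variation distance and does not increase under measurable maps. For $N$-fold products it grows by a factor of at most $\sqrt N$. For Poisson processes with $\sigma$-finite intensities $\mu$ and $\mu'$, we have \citep{liese}
\begin{equation}\label{eq:poisson}
H^2=2-2\exp\Big\{-\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\Big\}\le\int(\sqrt{d\mu}-\sqrt{d\mu'})^2 .
\end{equation}
Distances between the $\PP_{\kappa,b}$ refer to the laws of $Z$. Call an estimator \emph{scale-free} if it is unchanged when all the data are multiplied by one positive constant. Every function of the ranks is scale-free, whether they are computed site by site or pooled. This includes the estimator $\widehat a$ of \citet{abu18}.

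\begin{theorem}\label{th:rank}
Let $\tau=\theta_X(D)\{1+\log\theta_Y(D)\}$. Then
\begin{equation}\label{eq:kappa}
H(\PP_{\kappa,b},\PP_{\kappa',b})\le\sqrt\tau\,|\sqrt\kappa-\sqrt{\kappa'}| .
\end{equation}
Consequently, let $a,a'\in[0,1)$ and $\varepsilon=|a-a'|/2$. Every scale-free estimator $T$ based on $N$ replicates satisfies
\[
\PP_a(|T-a|\ge\varepsilon)+\PP_{a'}(|T-a'|\ge\varepsilon)\ge1-\sqrt{N\tau}\,\left|\sqrt{\frac a{1-a}}-\sqrt{\frac{a'}{1-a'}}\right| .
\]
\end{theorem}

\begin{proof}
Given $Y$, the only storms of $\kappa X$ that can affect $Z$ are those whose supremum exceeds $\inf Y$. Their intensity is $\kappa$ times a measure of mass $\theta_X(D)/\inf Y$. Applying \eqref{eq:poisson} conditionally on $Y$ gives
\[
H^2(\PP_{\kappa,b},\PP_{\kappa',b})\le(\sqrt\kappa-\sqrt{\kappa'})^2\,\theta_X(D)\,\E(1/\inf Y).
\]
Write $\theta=\theta_Y(D)\ge1$. The variable $\mathcal E=\theta/\sup Y'$ is standard exponential, so
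\[
\E(1/\inf Y)=-\E\log(1-e^{-\mathcal E/\theta})=\sum_{k\ge1}\frac{\theta}{k(k+\theta)}\le1+\log\theta .
\]
The last inequality holds because the series equals $1$ at $\theta=1$ and has derivative $\sum_k(k+\theta)^{-2}\le1/\theta$. This proves \eqref{eq:kappa}.

The law of a scale-free estimator does not depend on $b$. Its laws under $\PP_a$ and $\PP_{a'}$ are therefore within $\sqrt{N\tau}\,|\sqrt\kappa-\sqrt{\kappa'}|$ in total variation. The events $\{|T-a|<\varepsilon\}$ and $\{|T-a'|<\varepsilon\}$ are disjoint, which gives the second claim.
\end{proof}

Thus the two parameters in \eqref{eq:kb} behave differently under dense sampling. The scale $b$ is revealed and the weight $\kappa$ is not. Knowledge of the margins supplies the relation $b(1+\kappa)=1$ between them.

\section{Sites versus replicates}\label{sec:rates}

Fix $0<a_1<a_2<1$, and let a superscript $n$ denote the law of $Z$ at the $K=n^2$ sites. The following bound, proved in Appendix B, holds for every configuration of sites.

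\begin{lemma}\label{lem:info}
Let $Y'$ be Brown--Resnick with $\Gamma(h)=c\|h\|^\alpha$, $0<\alpha<2$. At any $K$ distinct sites, the Hellinger distance between the laws of $Y$ and $e^tY$ is at most $C_\alpha\sqrt K\,|t|$.
\end{lemma}

\begin{prop}\label{prop:hell}
Let $X$ and $Y$ be standard. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $a,a'\in[a_1,a_2]$,
\begin{equation}\label{eq:lower}
H(\PP^n_a,\PP^n_{a'})\ge c\min(1,\sqrt K\,|a-a'|).
\end{equation}
If $Y$ is as in Lemma \ref{lem:info}, there is also a constant $C$ such that
\begin{equation}\label{eq:upper}
H(\PP^n_a,\PP^n_{a'})\le C\sqrt K\,|a-a'| .
\end{equation}
\end{prop}

In particular, the rate of Theorem \ref{th:one} cannot be improved over the class of standard models.

\begin{proof}
For \eqref{eq:upper}, compare both processes with $\max\{aX,(1-a')Y\}$, using Lemma \ref{lem:info} for one and \eqref{eq:kappa} for the other.

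For \eqref{eq:lower}, let $\mathcal K\subset(0,\infty)^2$ be a compact rectangle whose interior contains the pairs $(\kappa,b)$ associated with $[a_1,a_2]$. Choose $p>0$ with $5p\le1/(1+\kappa)$ on $\mathcal K$. We claim that there are $M$ and $M'$ such that, for large $n$ and all $(\kappa,b)\in\mathcal K$,
\begin{equation}\label{eq:unif}
\PP_{\kappa,b}\{b\in S_n(M)\}\ge3p,\qquad \PP_{\kappa,b}\Big\{\sup_{\lambda\in S_n(M)}n|\log(\lambda/b)|>M'\Big\}\le p .
\end{equation}
By \eqref{eq:kappa}, finitely many values of $\kappa$ approximate all the others within $p/2$ in total variation, uniformly in $n$ and $b$. For these values and $b=1$, Proposition \ref{prop:DC}(i) gives $M_0$ such that $\DC_n(1)\le M_0$ with probability at least $4p$, for large $n$. Multiplying both $Z$ and $\lambda$ by $b$ changes $\DC_n(\lambda)$ by at most $\ell=\max_{\mathcal K}|\log b|$. Take $M=M_0+\ell$, and apply Proposition \ref{prop:DC}(ii) at level $M+\ell$, with error probability $p/2$. This gives \eqref{eq:unif}.

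Now let $(\kappa,b)$ and $(\kappa',b')$ belong to $\mathcal K$, with $n|\log(b'/b)|>M'$. The event $\{b\in S_n(M)\}$ has probability at least $3p$ under the first law and at most $p$ under the second. Hence
\begin{equation}\label{eq:far}
H(\PP^n_{\kappa,b},\PP^n_{\kappa',b'})\ge2p .
\end{equation}
It remains to treat $a$ and $a'$ for which $0<t:=\log(b'/b)\le M'/n$. Choose an integer $m$ with $M'<nmt\le2M'$. For large $n$, the pair $(\kappa,be^{mt})$ lies in $\mathcal K$. Since $b$ is a scale parameter, consecutive laws in the sequence $\PP^n_{\kappa,be^{jt}}$, $0\le j\le m$, are all at the same distance. By \eqref{eq:far} and the triangle inequality,
\[
H(\PP^n_{\kappa,b},\PP^n_{\kappa,b'})\ge\frac{2p}m\ge\frac{pnt}{M'}\ge\frac{pn|a-a'|}{M'} .
\]
By \eqref{eq:kappa}, replacing $\kappa$ by $\kappa'$ in the second law costs at most a constant times $|a-a'|$. This proves \eqref{eq:lower} for large $n$.
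\end{proof}

Fix $\eta\in(0,1/2)$ and regard the laws of $X$ and $Y$ as known. Let $r(N,K)$ be the infimum of the numbers $r$ for which some estimator $T$, based on $N$ replicates at the $K$ sites, satisfies
\[
\sup_{a\in[a_1,a_2]}\PP_a(|T-a|>r)\le\eta .
\]
Define $r_{\rm rank}(N,K)$ in the same way, with $T$ restricted to functions of the ranks.

\begin{theorem}\label{th:minimax}
Let $X$ be standard and let $Y$ be as in Lemma \ref{lem:info}. There are $N_0$ and $n_0$ such that, uniformly over $N\ge N_0$ and $n\ge n_0$,
\[
r(N,K)\asymp(NK)^{-1/2},\qquad r_{\rm rank}(N,K)\asymp N^{-1/2}.
\]
\end{theorem}

\begin{proof}
The lower bound for ranks follows from Theorem \ref{th:rank}. The other lower bound follows from \eqref{eq:upper} by the same two-point argument.

For the first upper bound, we combine our criterion with a discretized likelihood, in the spirit of \citet{lecam}. Take a regular grid in $[a_1,a_2]$ with mesh $\varepsilon=\zeta(NK)^{-1/2}$, where $\zeta>0$ will be small. Compute the set $S_n(M)$ of \eqref{eq:unif} for each replicate. Retain a grid point $a'$ if $1-a'$ lies in at least $2pN$ of these sets. Let $T$ maximize the likelihood among the retained points, and let it be arbitrary if there are none.

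Suppose first that the true value $a$ is a grid point. By \eqref{eq:unif} and Hoeffding's inequality, with probability at least $1-2e^{-2p^2N}$, the point $a$ is retained and every retained point is within $M'/n$ of $a$. For $a'=a+j\varepsilon$ in this range, \eqref{eq:lower} gives $H^2(\PP_a^n,\PP_{a'}^n)\ge2c'\zeta^2j^2/N$ for a constant $c'>0$. The probability that $a'$ has likelihood at least that of $a$ is at most $(1-H^2/2)^N\le e^{-c'\zeta^2j^2}$. Therefore
\[
\PP_a(|T-a|>j_0\varepsilon)\le2e^{-2p^2N}+2\sum_{j>j_0}e^{-c'\zeta^2j^2}.
\]
A general $a$ is within $\varepsilon$ of a grid point. By \eqref{eq:upper}, the two laws of the sample are within $C\zeta$ in total variation. Choosing $\zeta$ small, and then $j_0$ and $N_0$ large, gives $r(N,K)\le(j_0+1)\varepsilon$.

For ranks, use two sites separated by $(1/2,0)$. Their pairwise extremal coefficients $\theta_X$ and $\theta_Y$ do not depend on $n$, and $1<\theta_Y<2$. By independence of $X$ and $Y$, the copula $C_a$ of $Z$ at these sites satisfies
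\[
-\log C_a(e^{-t},e^{-t})=a\theta_Xt+g((1-a)t),\qquad g(y)=-\log\{2e^{-y}-1+(1-e^{-y})^{\theta_Y}\}.
\]
The derivative in $a$ is $t\{\theta_X-g'((1-a)t)\}$. Now $g'$ tends to $2$ at zero and to $1$ at infinity, and at least one of these limits differs from $\theta_X$. So we can fix $t$ for which this derivative does not vanish on $[a_1,a_2]$. Then $a\mapsto C_a(e^{-t},e^{-t})$ has a Lipschitz inverse. The empirical copula estimates this value with error $O_P(N^{-1/2})$, uniformly in $a$. Projecting on the range and inverting gives the required estimator.
\end{proof}

\begin{remark}
Theorem \ref{th:one} needs some condition on the storms. Suppose that the storms of $Y'$ are flat, with $Q(s)=c\mathbf 1_{\{\|s-R\|\le r\}}$. Rescaling $Y$ then acts only on their heights, and the calculation of Appendix B with $K=1$ applies to the whole field. It gives $H(\PP_a,\PP_{a'})\le C|a-a'|$ on $[a_1,a_2]$. For such a model, sites cannot replace replicates even when the margins are known.
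\end{remark}

\section{Conclusion}

Inversion does not commute with a change of scale. For this reason, every patch on which the inverted component of a standard max-mixture is visible carries the value of $1-a$, and a local madogram recovers it. Passing to ranks removes this information. In the setting of Theorem \ref{th:minimax}, ranks lose a factor $\sqrt K$ in precision, so the treatment of the margins matters more as the network becomes denser.

Our results are asymptotic and assume observations without measurement error. We have not studied the criterion numerically. The single-realization estimator does not need the laws of the components, but we have proved the joint rate $(NK)^{-1/2}$ only when these laws are known.

\section*{Appendix A.}

\begin{proof}[Proof of Lemma \ref{lem:link}]
All the functions involved are real analytic in $z$, so an affine relation on an interval extends to $(0,\infty)$. Put $y=\lambda/z$ and $E=-\log(1-e^{-y})$. Differentiation gives
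\[
\ell_\vartheta(z):=\log|zL_\vartheta'(z)|=\log\frac{y}{e^y-1}-(1+\xi)\log E .
\]
As $z\to\infty$ we have $E=\log z-\log\lambda+O(1/z)$, and therefore
\[
\ell_\vartheta(z)=-(1+\xi)\log\log z+(1+\xi)\frac{\log\lambda}{\log z}+O\{(\log z)^{-2}\}.
\]

(a) An affine relation makes $\ell_\vartheta-\ell_{\vartheta_0}$ constant. The first term of the expansion gives $\xi=\xi_Y$. The constant is then zero, and the second term gives $\lambda=b$.

(b) An affine relation makes $\ell_\vartheta(z)-\zeta\log z$ constant. By the expansion, this requires $\zeta=0$ and $\xi=-1$. But then $\ell_\vartheta=\log\{y/(e^y-1)\}$, which is not constant.

(c) An affine relation makes $u_1\partial_\lambda\ell_{\vartheta_0}+u_2\partial_\xi\ell_{\vartheta_0}$ constant, where $(u_1,u_2)$ is the direction. As $z\to\infty$,
\[
\partial_\xi\ell_{\vartheta_0}=-\log E\to-\infty,\qquad b\,\partial_\lambda\ell_{\vartheta_0}=O(y)+\frac{(1+\xi_Y)y}{(e^y-1)E}\sim\frac{1+\xi_Y}{\log z}.
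\]
The first relation forces $u_2=0$. The second function is not constant, so $u_1=0$.
\end{proof}

\section*{Appendix B.}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Let $s_1,\dots,s_K$ be the sites and $\Gamma_{ij}=\Gamma(s_i-s_j)$. The logarithms of the storms of $Y'$ at these sites form a Poisson process on $\R^K$. Call its intensity $\mu$. Exponential tilting gives the following description of $\mu$, for each $i$. The coordinate $x_i$ has density $e^{-x_i}$. Given $x_i$, the differences $x_j-x_i$ are Gaussian, with means $-\Gamma_{ij}/2$ and covariances $(\Gamma_{ij}+\Gamma_{ik}-\Gamma_{jk})/2$.

Let $\Pi x=(x_j-x_1)_{j\ge2}$, and let $\Sigma$ be the corresponding covariance matrix. For $u\in\R^{K-1}$, the vector $w=\Pi^Tu$ has zero sum. Write $\widehat w(y)=\sum_jw_je^{\mathrm i\langle y,s_j\rangle}$. The spectral representation of $\|h\|^\alpha$ gives, with $c_\alpha>0$,
\begin{equation}\tag{B.1}\label{eq:spec}
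u^T\Sigma u=-\frac12\sum_{i,j}w_iw_j\Gamma_{ij}=c\,c_\alpha\int_{\R^2}|\widehat w(y)|^2\|y\|^{-2-\alpha}dy .
\end{equation}
In particular $\Sigma$ is invertible. Thus $\mu=e^{-V}dx$, where $V$ is quadratic with Hessian $\Pi^T\Sigma^{-1}\Pi$.

\textbf{Step 1.} The maps $\Phi_t(x)=\log\omega\{e^t\omega(e^x)\}$ form a group of increasing diffeomorphisms of $\R$, and $e^tY=\omega\{\exp\Phi_t(\log Y')\}$. So $e^tY$ is obtained by applying $\Phi_t$ to every coordinate of every Poisson point. The generator of the group is
\[
\psi(x)=\frac{(e^z-1)\log(1-e^{-z})}{z},\qquad z=e^{-x}.
\]
Expansion at $z=0$ and $z=\infty$ shows that $\psi$, $\psi'$ and $\psi''$ are $O\{\log(1+e^x)\}$ on $\R$.

Put $\boldsymbol\psi(x)=(\psi(x_i))_{i\le K}$ and $S=\boldsymbol\psi\cdot\nabla V-\operatorname{div}\boldsymbol\psi$. Let $\Phi_t$ act coordinatewise, and set $U_tg=(g\circ\Phi_{-t})(\det\nabla\Phi_{-t})^{1/2}$. These operators form a group and preserve the norm of $L^2(\R^K)$. The function $U_te^{-V/2}$ is the square root of the density of the image of $\mu$ under $\Phi_t$. Its pointwise derivative in $t$ is $\frac12U_t(Se^{-V/2})$. By \eqref{eq:poisson} and Minkowski's inequality, the distance to be bounded is at most
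\[
\frac{|t|}2\Big(\int S^2d\mu\Big)^{1/2}.
\]

\textbf{Step 2.} Integration by parts gives $\int S^2d\mu=\int\boldsymbol\psi\cdot\nabla S\,d\mu$ and $\int(\psi\psi')(x_i)\,\partial_iV\,d\mu=\int(\psi\psi')'(x_i)\,d\mu$. There are no boundary terms, since all the functions involved are bounded by a multiple of the $\mu$-integrable function $\log^2(1+e^{x_1})e^{3\|\Pi x\|}$. Combining the two identities yields
\begin{equation}\tag{B.2}\label{eq:fisher}
\int S^2d\mu=K\int_\R\psi'(x)^2e^{-x}dx+\operatorname{tr}(\Sigma^{-1}\Pi\Lambda\Pi^T),\qquad\Lambda_{ij}=\int\psi(x_i)\psi(x_j)\,d\mu .
\end{equation}
The first integral on the right is finite.

\textbf{Step 3.} The function $g(x)=\psi(x)e^{-x/2}$ and its derivative are square integrable. For $i\ne j$, the density of $(x_i,x_j)$ under $\mu$ is $e^{-(x_i+x_j)/2-\Gamma_{ij}/8}$ times the $\mathcal N(0,\Gamma_{ij})$ density at $x_j-x_i$. Plancherel's formula therefore gives, for all $i$ and $j$,
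\[
\Lambda_{ij}=\frac1{2\pi}\int_\R|\widehat g(r)|^2e^{-\beta(r)\Gamma_{ij}}dr,\qquad\beta(r)=\frac{r^2}2+\frac18,
\]
and $\int|\widehat g|^2\beta<\infty$.

The function $e^{-\beta\Gamma(h)}$ is the characteristic function of an isotropic $\alpha$-stable law on $\R^2$. By scaling and the tail estimate of \citet[Theorem 2.1]{blumenthal}, the density of this law is at most $C\beta c\|y\|^{-2-\alpha}$, where $C$ depends only on $\alpha$. Comparison with \eqref{eq:spec} gives
\[
\sum_{i,j}w_iw_je^{-\beta\Gamma_{ij}}\le\frac{C\beta}{c_\alpha}\,u^T\Sigma u .
\]
Integrating in $r$, we obtain $\Pi\Lambda\Pi^T\le C'\Sigma$ as quadratic forms, where $C'$ depends only on $\alpha$. The trace in \eqref{eq:fisher} is then at most $C'(K-1)$, and the lemma follows.
\end{proof}

\end{document}
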